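\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\oc}{\overline{c}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Faster algorithms and a lower bound for the recoverable robust
shortest path problem in DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recoverable robust shortest path problem with interval costs in
acyclic multidigraphs with $n$ nodes, $m$ arcs and recovery parameter~$k$.
The best published running time is $O(n^2mk^2)$. We give a deterministic
$\Ot(nm\sqrt{k}+n^{3/2}m^{1/2}k)$ algorithm. We prove that, up to logarithmic
factors, this bound is optimal for $(\min,+)$ dynamic programs with one-sided
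error at each density $m=\Theta(n^{1+1/r})$, $r=1,2,\dots$. For polynomially
bounded integer costs we solve the problem in $O(m+n^{2.9964}\sqrt{k})$ time.
If these costs are also nonnegative, a randomized algorithm finds a feasible
$(1+\varepsilon)$-approximate solution in $O(m+n^{2.686}/\varepsilon^2)$ time,
for every~$k$.
\end{abstract}

\section{Introduction}

Let $G=(V,A)$ be a multidigraph with $n$ nodes and $m$ arcs. Fix $s,t\in V$
and write $\Phi$ for the family of simple $s$-$t$ paths, viewed as sets of arcs.
In the \emph{recoverable robust shortest path problem} (\textsc{Rob Rec SP})
of B\"using~\cite{B12}, an arc~$e$ has a known \emph{first-stage cost} $C_e$
and an uncertain \emph{second-stage cost} in $[\hat c_e,\hat c_e+\Delta_e]$.
The product of these intervals is the \emph{scenario set} $\mathbb{U}$.
A path $X\in\Phi$ is bought before the scenario is known. Afterwards it may be
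exchanged for any path in its \emph{arc inclusion neighborhood}
$\Phi(X,k)=\{Y\in\Phi: |Y\setminus X|\le k\}$, where the integer $k\ge 1$ is
the \emph{recovery parameter}. The task is
\begin{equation}
\textsc{Rob Rec SP}:\quad
\min_{X\in\Phi}\Big(\sum_{e\in X}C_e+
\max_{c\in\mathbb{U}}\min_{Y\in\Phi(X,k)}\sum_{e\in Y}c_e\Big).
\label{rob}
\end{equation}

In this paper $G$ is acyclic, and $\Ot$ hides powers of $\log n$. Put
\[
B(n,m,k)=nm\sqrt{k}+n^{3/2}m^{1/2}k .
\]
Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ23} solved~(\ref{rob}) in
$O(n^2mk^2)$ time. We obtain the following bounds.
\begin{center}\small
\begin{tabular}{llll}
\hline
 & Costs & Solution & Time\\
\hline
Theorem~\ref{tmain} & real & optimal, deterministic & $\Ot(B(n,m,k))$\\
Theorem~\ref{tint} & integers of magnitude $n^{O(1)}$ & optimal, deterministic
 & $O(m+n^{2.9964}\sqrt{k})$\\
Theorem~\ref{tapx} & integers in $[0,n^{O(1)}]$
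 & factor $1+\varepsilon$, randomized & $O(m+n^{2.686}/\varepsilon^2)$\\
\hline
\end{tabular}
\end{center}
For example, for $m=n^{3/2}$ and $k=\sqrt n$ the first line lowers the exponent
from $4.5$ to $2.75$. Theorem~\ref{tlow} shows, with no complexity assumption,
that a dynamic program built from $\min$ and $+$ needs $\Omega(B(n,m,k))$
operations on some graphs with $m=\Theta(n^{1+1/r})$, for each fixed integer
$r\ge1$. This is not a bound on arbitrary algorithms. Indeed, for $r=1$ the
second line of the table is polynomially below it.

\section{Recoverable (robust) shortest path problem}

The upper endpoints $\oc_e=\hat c_e+\Delta_e$ form a worst scenario for
every~$X$. As noted in~\cite{B12}, this turns~(\ref{rob}) into
\begin{equation}
\textsc{Rec SP}:\quad
\OPT=\min_{X\in\Phi,\;Y\in\Phi(X,k)}\big(C(X)+\oc(Y)\big),
\end{equation}
where $C(\cdot)$ and $\oc(\cdot)$ denote sums over arcs. By \emph{costs} we
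mean the numbers $C_e$ and $\oc_e$.

B\"using~\cite{B12} showed that \textsc{Rec SP} is strongly NP-hard and
inapproximable when cycles are allowed. The $O(n^2mk^2)$ algorithm
of~\cite{JKZ23} reduces the acyclic case to the \emph{constrained shortest path
problem} (\textsc{CSP}). There, arcs have costs and nonnegative integer times,
and a cheapest $s$-$t$ path of total time at most $k$ is sought. In an acyclic
graph $(V',A')$ the usual recursion solves \textsc{CSP} in $O((|V'|+|A'|)k)$
time (see~\cite{H92}). The extended version~\cite{JKZ24} keeps the bound
$O(n^2mk^2)$ and treats two more neighborhoods. Both papers also give special
algorithms for layered and series-parallel graphs, which we do not improve.

We keep the reduction to \textsc{CSP}, but build a smaller graph. We then speed
up the computation for integer costs, give the approximation scheme, and end
with the lower bound.

In the algorithms we assume that every node lies on an $s$-$t$ path, so that
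$m\ge n-1$, and that $k<n$. The nodes are numbered $1,\dots,n$ in topological
order. We often use the fact that every walk in $G$ is a simple path.

\subsection{General acyclic multidigraph}
\label{sgen}

A \emph{block} from $u$ to $v\ne u$ is one of the following:
\begin{itemize}
\item a \emph{common arc} $e=(u,v)$, with cost $C_e+\oc_e$ and time $0$;
\item a \emph{detour} $(P,Q)$, where $P$ and $Q$ are any two $u$-$v$ paths,
with cost $C(P)+\oc(Q)$ and time $|Q|$.
\end{itemize}
A \emph{chain} is a sequence of blocks, each starting where the previous one
ends. Costs and times add along a chain. The next lemma is implicit
in~\cite{JKZ23}.

\begin{lemma}
\label{lchain}
An $s$-$t$ chain of time at most $k$ yields a feasible pair $(X,Y)$ of the same
cost. Every feasible pair arises in this way.
\end{lemma}
\begin{proof}
Concatenate the common arcs with the paths $P$ to get $X$, and with the paths
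$Q$ to get $Y$. Every arc of $Y\setminus X$ lies in some $Q$, so
$|Y\setminus X|\le k$.

Conversely, the common nodes of $X$ and $Y$ appear in the same order on both
paths. Let $P\subseteq X$ and $Q\subseteq Y$ join two consecutive common nodes.
If an arc of $Q$ lies in $X$, then both its ends are common nodes, so $P$ and
$Q$ consist of this arc alone. Otherwise $Q\subseteq Y\setminus X$, and we take
the detour $(P,Q)$. The resulting chain has time $|Y\setminus X|$.
\end{proof}

Let $D(u,v)$ be the least first-stage cost of a $u$-$v$ path. Let $d_j(u,v)$ be
the least second-stage cost of a $u$-$v$ path with exactly $j\ge0$ arcs, and
call a $j$-arc path attaining it \emph{tight}. A minimum over no paths is
$+\infty$. Subpaths of a tight path are tight. Replacing such a subpath by
another tight path with the same ends and the same number of arcs preserves
tightness.

We need small sets of nodes that meet long tight paths. Such \emph{hub sets} go
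back to Ullman and Yannakakis~\cite{UY91}. The doubling construction below is
that of Karczmarz and Sankowski~\cite{KS21}, adapted to exact numbers of arcs.
Hubs at several scales are also used for all-hops distances in~\cite{VXXZ}.

\begin{lemma}
\label{lhub}
In $O(nm\log^2 n)$ time one can compute, for all powers of two $q<k$, a set
$H_q\subseteq V$ of size $O((n/q)\log n)$ and the values $d_j(v,y)$,
$d_j(y,v)$ for $y\in H_q$, $v\in V$, $j\le 2q$, such that the following holds.
If $q<j\le 2q$ and $d_j(u,v)<\infty$, then
\begin{equation}
d_j(u,v)=d_a(u,y)+d_{j-a}(y,v)\quad\text{for some $y\in H_q$ and $0\le a\le q$.}
\label{ehub}
\end{equation}
\end{lemma}
\begin{proof}
We maintain this invariant: whenever $d_q(u,v)<\infty$, some tight $u$-$v$ path
with $q$ arcs meets $H_q$. Applied to the first $q$ arcs of a tight path with
$j$ arcs, it gives~(\ref{ehub}). It holds for $H_1=V$.

Given $H_q$, run $2q$ Bellman--Ford rounds from and to each $y\in H_q$. This
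gives the required values in $O(|H_q|qm)=O(nm\log n)$ time. For each $y\in H_q$
and $v\in V$ with $d_q(y,v)<\infty$, store one tight $y$-$v$ path with $q$ arcs.
For any $p\le n^2$ paths with $q$ arcs each, the greedy method finds
$O((n/q)\log n)$ nodes meeting all of them in $O(pq+n)$ time
\cite[Lemma~8]{KS21}. Let $H_{2q}$ be such a set for the stored paths. Finding
it takes $O(n^2\log n)$ time.

To check the invariant, take a tight path with $2q$ arcs. Replace its first $q$
arcs by a tight path through some $y\in H_q$. At least $q$ arcs follow~$y$.
Replace the first $q$ of them by the stored path with the same ends. The result
is tight and meets $H_{2q}$. There are $O(\log n)$ values of $q$, which gives
the running time.
\end{proof}

Consider a detour $(P,Q)$ from $u$ to $v$ in which $Q$ visits a hub $y$. We
will pay for it in three steps: first for $Q$ from $u$ to $y$, then for all of
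$P$, and then for $Q$ from $y$ to $v$. While walking along $P$ it is enough to
remember~$y$. Hence one copy of $G$ serves all such detours through~$y$,
whatever their ends are.

\begin{theorem}
\label{tmain}
\textsc{Rec SP} in an acyclic multidigraph with real costs can be solved
deterministically in time
\[
O\big(B(n,m,k)\sqrt{\log n}+(nm+n^2k)\log^2 n\big)
=\Ot\big(nm\sqrt{k}+n^{3/2}m^{1/2}k\big).
\]
\end{theorem}
\begin{proof}
Let $h\ge1$ be a power of two, to be chosen later. Let $J$ be the set of pairs
$\lambda=(q,y)$, where $q$ is a power of two, $h\le q<k$, and $y\in H_q$. Then
\begin{equation}
|J|=O((n/h)\log n),\qquad \sum_{(q,y)\in J}q=O(n\log^2 n).
\label{eJ}
\end{equation}
The graph $G'$ has the nodes of $V$ and a node $v_\lambda$ for all $v\in V$ and
$\lambda\in J$. Its arcs are listed below, where $\lambda=(q,y)$ ranges
over~$J$. Arcs of infinite cost are omitted.
\begin{center}
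\begin{tabular}{cllll}
\hline
Type & Arc & Range & Cost & Time\\
\hline
(a) & $(u,v)$ & $e=(u,v)\in A$ & $C_e+\oc_e$ & $0$\\
(b) & $(u,v)$ & $u<v$, $1\le j\le h$ & $D(u,v)+d_j(u,v)$ & $j$\\
(c) & $(u,u_\lambda)$ & $u\in V$, $0\le a\le q$ & $d_a(u,y)$ & $a$\\
(d) & $(u_\lambda,v_\lambda)$ & $e=(u,v)\in A$ & $C_e$ & $0$\\
(e) & $(v_\lambda,v)$ & $v\in V$, $1\le b\le 2q$ & $d_b(y,v)$ & $b$\\
\hline
\end{tabular}
\end{center}
Arcs (c) exist only for $u\le y$, and arcs (e) only for $v>y$. Group each node
$v$ with its copies, placing $v_{(q,y)}$ after $v$ if $v\le y$ and before $v$
otherwise. Listing the groups by increasing $v$ gives a topological order, so
$G'$ is acyclic.

Cut an $s$-$t$ path of $G'$ at its nodes from~$V$. A piece of type (a) or (b)
represents a block with the same cost and time. Any other piece has the form
$u,u_\lambda,\dots,v_\lambda,v$ with $u\le y<v$. Its arcs (d) give a $u$-$v$
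path $P$. Its first and last arcs give a $u$-$y$ path and a $y$-$v$ path, which
together form a $u$-$v$ path $Q$. The detour $(P,Q)$ has the cost and time of
the piece. Thus the path yields a chain with the same cost and time.

Conversely, take an $s$-$t$ chain of time at most~$k$. Represent its common
arcs by arcs (a), and its detours with $|Q|\le h$ by arcs (b). For a detour
$(P,Q)$ with $j=|Q|>h$, let $q$ be the power of two with $q<j\le 2q$. Then
$h\le q<k$. Take $y$ and $a$ from~(\ref{ehub}). Enter the copy $(q,y)$ by the
arc (c) of time $a$, follow $P$, and leave by the arc (e) of time $j-a$. In
every case the time is kept and the cost does not grow. By Lemma~\ref{lchain},
solving \textsc{CSP} in $G'$ with limit $k$ solves \textsc{Rec SP}.

Computing $D$ and $d_1,\dots,d_h$ for all pairs takes $O(nmh)$ time.
By~(\ref{eJ}), $G'$ has $O(m+n^2h+(nm/h)\log n+n^2\log^2n)$ nodes and arcs.
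Together with Lemma~\ref{lhub}, the total time is
\[
O\Big(h\,(nm+n^2k)+\frac{nmk\log n}{h}+(nm+n^2k)\log^2 n\Big).
\]
Since $mk/(m+nk)\ge 1/3$, we can choose
$h=\Theta\big(\sqrt{mk\log n/(m+nk)}\big)$. The first two terms are then
$O\big(n\sqrt{mk(m+nk)\log n}\big)=O(B(n,m,k)\sqrt{\log n})$. Also
$nm+n^2k=O(B(n,m,k))$. The paths $X$ and $Y$ are read off from predecessor
pointers.
\end{proof}

For the two other neighborhoods, the bounds in~\cite{JKZ24} are $O(n^2mk^2)$
and $O(n^2mk^3)$, respectively.

\begin{corollary}
Theorem~\ref{tmain} also holds if $|Y\setminus X|\le k$ is replaced by
$|X\setminus Y|\le k$, or by $|X\setminus Y|+|Y\setminus X|\le k$.
\end{corollary}
\begin{proof}
In the first case exchange $C$ and $\oc$. In the second case we may assume
$k<2n$, and Lemma~\ref{lchain} holds with detour time $|P|+|Q|$. Let the arc
(b) of time $j\le 2h$ represent a cheapest detour with $|P|+|Q|=j$ and
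$|P|,|Q|\le\min\{h,k\}$. All these arcs are found in $O(nmh+n^2hk)$ time. Give
the arcs (d) time~$1$, and add a second family of hubs and copies in which the
two stages swap roles. A detour with $\max\{|P|,|Q|\}>h$ is then represented
through a hub for its longer path. The analysis is unchanged.
\end{proof}

\subsection{Acyclic multidigraph with integer costs}

In this subsection the costs are integers of absolute value at most
$U=n^{O(1)}$, and machine words have $O(\log n)$ bits. The
\emph{min-plus product} of matrices $M$ and $M'$ has entries
$\min_w(M[u,w]+M'[w,v])$. Alman and Vassilevska Williams~\cite{AV26} showed
that it can be computed in truly subcubic time. We use the bound of Saha and
Ye~\cite[Theorem~1.3]{SY26}: for $r\times r$ matrices with integer entries
polynomially bounded in $r$, deterministic time $\Ot(r^{3-\delta})$ suffices,
where $3-\delta=2.9963432$.

Infinite entries can be simulated by a large number. A minimizing index $w$ is
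obtained by multiplying all entries by $r+1$ and adding $w$ to column $w$
of~$M$.

\begin{theorem}
\label{tint}
\textsc{Rec SP} in an acyclic multidigraph with integer costs of absolute value
$n^{O(1)}$ can be solved deterministically in time
$O(m)+\Ot(n^{3-\delta}\sqrt{k})=O(m+n^{2.9964}\sqrt{k})$.
\end{theorem}
\begin{proof}
We use only that $0<\delta<1/2$. Let $r_0=n^{1-2\delta}$. All finite entries
below are $n^{O(1)}$ in absolute value, so the fast product applies to
$r\times r$ matrices whenever $r\ge r_0$. Take $G'$ from Theorem~\ref{tmain}
with $h=\Theta(\sqrt k)$. We solve \textsc{CSP} in $G'$ without listing the
arcs~(d).

\emph{Arc costs.} In $O(m+n^2)$ time, find the least values of $C_e$, $\oc_e$
and $C_e+\oc_e$ for each pair of nodes. The matrix $D$ takes $O(\log n)$
products of order $n$, and $d_1,\dots,d_h$ take $h$ more. At level $q$ of
Lemma~\ref{lhub} put $r=\lceil n/q\rceil$. One Bellman--Ford round for all hubs
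is a product of an $O(r\log n)\times n$ matrix and an $n\times n$ matrix. If
$r\ge r_0$, we cut it into products of order~$r$. All $O(q)$ rounds then take
\[
\Ot\big(q\,(n/r)^2r^{3-\delta}\big)=\Ot(n^{3-\delta}q^{\delta})
=\Ot(n^{3-\delta}\sqrt k)
\]
time. If $r<r_0$, then $k>q>n^{2\delta}$, and the direct method takes
$\Ot(n^3)=\Ot(n^{3-\delta}\sqrt k)$ time. The greedy steps take $\Ot(n^2)$ time.

\emph{Recurrences.} Let $f(v,l)$, $0\le l\le k$, be the least cost of an
$s$-$v$ path in $G'$ of time at most~$l$. Let $W_j(u,v)$, $0\le j\le h$, be the
least cost of an arc (a) or (b) from $u$ to $v$ with time~$j$. Values with a
negative time argument are $+\infty$. We have $f(s,l)=0$ and, for
$\lambda=(q,y)\in J$ and $v\neq s$,
\begin{align}
g_\lambda(u,l)&=\min_{0\le a\le q}\{f(u,l-a)+d_a(u,y)\},\label{r1}\\
p_\lambda(v,l)&=\min_{u<v}\{g_\lambda(u,l)+D(u,v)\},\label{r2}\\
w_j(v,l)&=\min_{u<v}\{f(u,l-j)+W_j(u,v)\},\label{r3}\\
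f(v,l)&=\min\Big\{\min_{0\le j\le h}w_j(v,l),\
\min_{\lambda=(q,y)\in J}\ \min_{1\le b\le 2q}
\{p_\lambda(v,l-b)+d_b(y,v)\}\Big\}.\label{r4}
\end{align}
Here (\ref{r1})--(\ref{r3}) are definitions, and (\ref{r4}) distinguishes the
last piece of the path. By~(\ref{eJ}), evaluating (\ref{r1}) and (\ref{r4})
directly at all nodes takes $\Ot(n^2k)$ time. This is within the bound, as
$k<n$.

We evaluate (\ref{r2}) and (\ref{r3}) by the standard divide and conquer for
such recurrences. A call on an interval $I\subseteq V$ assumes that, for
$v\in I$, these minima already include all $u$ preceding~$I$. The first call is
on~$V$. If $I=\{v\}$, we evaluate (\ref{r4}), unless $v=s$, and then
(\ref{r1}) at~$v$. Otherwise we split $I$ into halves $I_1<I_2$ and recurse
on~$I_1$. We then include all terms with $u\in I_1$ and $v\in I_2$, and recurse
on~$I_2$.

Suppose that the halves have at most $r$ nodes. The middle step multiplies one
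matrix with $(k+1)|J|=\Ot(n\sqrt k)$ rows by $D[I_1,I_2]$, and $h+1$ matrices
with $k+1\le n$ rows by the matrices $W_j[I_1,I_2]$. This amounts to
$\Ot(n\sqrt k/r)$ products of order~$r$. There are $O(n/r)$ calls at this depth
of the recursion. Together they take $\Ot(n^2\sqrt k\,r^{1-\delta})$ time if
$r\ge r_0$, and $\Ot(n^2\sqrt k\,r_0)$ time by the direct method otherwise.
Both bounds are $\Ot(n^{3-\delta}\sqrt k)$, and the recursion has depth
$O(\log n)$. The minimizing indices give an optimal pair of paths.
\end{proof}

A small error in the cost removes the dependence on $k$ altogether. The
recovery constraint is still met exactly. We combine cost rounding, as
in~\cite{H92}, with the trade-off between fast products and sampling used by
Zwick~\cite{Z02}. Put $\omega=2.3716$. Ordinary products of $n\times n$
matrices take $O(n^\omega)$ operations~\cite{VXXZ24}. Hence min-plus products
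with entries in $\{0,\dots,h,\infty\}$ take $\Ot(hn^\omega)$ time~\cite{AGM97}.

\begin{theorem}
\label{tapx}
Consider \textsc{Rec SP} in an acyclic multidigraph with integer costs in
$[0,n^{O(1)}]$, and let $0<\varepsilon\le1$. There is a randomized algorithm
with running time
$O(m)+\Ot(n^{(3+\omega)/2}/\varepsilon^2)=O(m+n^{2.686}/\varepsilon^2)$
that always returns a feasible pair. With probability at least $1-1/n$, its
cost is at most $(1+\varepsilon)\OPT$.
\end{theorem}
\begin{proof}
Put $h=\lceil n^{(3-\omega)/2}\rceil$, $L=\lceil\log_2n\rceil$ and
$\eta=\varepsilon/(4(3L+4))$. To \emph{$\eta$-round} a nonnegative integer,
round it up to $\lceil\log_2(1/\eta)\rceil+1$ significant bits. This multiplies
it by at most $1+\eta$. Values above $4nU$ are always discarded, so only
$g=O(\eta^{-1}\log n)$ rounded values occur. No value needed below is lost,
since every path or chain costs at most $2nU$ and our total error factor will
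be at most~$2$.

An \emph{object} is a first-stage path (with time $0$), a second-stage path
(with time equal to its number of arcs), or a chain. A \emph{table} for one
kind of object stores \emph{labels} $(\gamma,l)$ at each pair $(u,v)$. Each
label stands for an object from $u$ to $v$ with cost at most $\gamma$ and
time~$l$. The costs $\gamma$ are $\eta$-rounded, and only the least time is
kept for each~$\gamma$. The diagonal holds $(0,0)$. A table \emph{$i$-covers}
an object of cost $x$ and time $l$ if, at the ends of the object, it has a
label $(\gamma,l')$ with $\gamma\le(1+\eta)^ix$ and $l'\le l$.

The product of two tables is formed by adding labels at $(u,w)$ and $(w,v)$ in
all ways and rounding. If the factors $i$-cover two consecutive objects, then
the product $(i+1)$-covers their concatenation. Computing it amounts to $g^2$
min-plus products of matrices of times. A \emph{short} product ignores labels
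with time above~$h$, and takes $\Ot(g^2hn^\omega)$ time.

Fix an optimal chain, and let $Y^*$ be its second-stage path.

\emph{Step 1.} Start from the cheapest single arcs, with labels $(C_e,0)$ and
$(\oc_e,1)$ in two separate tables. Round the costs and square each table $L$
times with short products. The resulting table $T_0$ $(L+1)$-covers all
first-stage paths. The resulting table $T_1$ $(L+1)$-covers all second-stage
paths with at most $h$ arcs.

\emph{Step 2.} Form $H$ from $\lceil 2(n/h)\ln n\rceil$ independent uniform
samples from~$V$. It misses a given set of $h$ nodes with probability at most
$n^{-2}$. So with probability at least $1-1/n$ it meets every run of $h$
consecutive nodes of~$Y^*$. Assume that it does. Then every subpath of $Y^*$
with more than $h$ arcs is cut by $H$ into pieces with at most $h$ arcs.
Using full products and repeated squaring, compute
\[
T_1[V,H]\cdot T_1[H,H]^{2^L}\cdot T_1[H,V]
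\]
directly in $\Ot(g^2n^3/h)$ time. Merge it with $T_1$. The resulting table
$T_2$ $(2L+3)$-covers all subpaths of~$Y^*$.

\emph{Step 3.} At each pair $(u,v)$, add each label of $T_0$ to each label
of~$T_2$. Include the label $(C_e+\oc_e,0)$ of the cheapest common arc, and
round. This gives a table of chains $T_3$ that $(2L+4)$-covers every block of
the optimal chain. Square $T_3$ $L$ times with short products, and merge the
result with~$T_3$. A chain has fewer than $n$ blocks. So the resulting table
$T_4$ $(3L+4)$-covers every block of the optimal chain and each of its
subchains of time at most~$h$.

\emph{Step 4.} Cut the optimal chain by taking, alternately, a maximal
subchain of time at most $h$ (possibly empty) and a single block. Each complete
pair has time above~$h$. So there are at most $R=\lfloor 2k/h\rfloor+1$
nonempty pieces, all covered by~$T_4$. Let $\eta'=\varepsilon/(4R)$. Give $s$
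the label $(0,0)$ and process the other nodes in order. At $v$, add every label
of a node $u<v$ to every label of $T_4$ at $(u,v)$. Then $\eta'$-round, and
keep the least time for each cost. By induction along the pieces, $t$ receives
a label with time at most $k$ and cost at most
\[
(1+\eta')^R(1+\eta)^{3L+4}\,\OPT\le e^{\varepsilon/2}\OPT
\le(1+\varepsilon)\OPT .
\]
This step takes $\Ot(n^2gR/\varepsilon)=\Ot(n^3/(h\varepsilon^2))$ time.

Return the pair given by the cheapest label of $t$ with time at most~$k$.
By Lemma~\ref{lchain} it is feasible for every choice of~$H$. If there is no
such label, return any pair with $X=Y$. To recover the chain we keep pointers
in Step~4 and trace back $\Ot(n)$ off-diagonal table labels. The summands of
each are found by a scan in $O(g^2n)$ time. The total time is
$O(m)+\Ot((hn^\omega+n^3/h)/\varepsilon^2)$, as claimed.
\end{proof}

\subsection{Acyclic digraphs that are hard for dynamic programming}

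We use the standard circuit model of pure dynamic programming (see~\cite{J15}).
Fix $G$ and~$k$. A \emph{circuit} has the $2m$ costs and the constant $0$ as
inputs, and binary gates $\min$ and~$+$. It is \emph{safe} if its output is at
least $\OPT$ for all nonnegative costs. A \emph{pure dynamic program} of size
$\sigma$ is a probability distribution on safe circuits with at most $\sigma$
gates which, for each nonnegative cost vector, outputs $\OPT$ with probability
at least $1/2$. A single circuit that is always correct is a special case.

The hubs of Lemma~\ref{lhub} depend on the costs. They can, however, be
replaced by $\lceil 2(n/q)\ln n\rceil$ random nodes at each level~$q$. The
computation of the optimal value in Theorem~\ref{tmain} is then a circuit. It
is safe, because paths of $G'$ yield chains for any choice of hubs. Now fix an
optimal chain. With probability at least $1-1/n$, each of its detours $(P,Q)$
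with $q<|Q|\le 2q$ has a node of $H_q$ among the first $q$ nodes of~$Q$. In
that case the output is~$\OPT$. So every instance has a pure dynamic program
whose size obeys the bound of Theorem~\ref{tmain}. We show that this is tight
up to logarithmic factors.

\begin{theorem}
\label{tlow}
Fix an integer $r\ge1$. For all integers $d\ge2$ and $3r+7\le k\le d^r$ there
is an acyclic digraph with $n=\Theta(d^r)$ nodes and $m=\Theta(n^{1+1/r})$ arcs
for which every pure dynamic program for \textsc{Rec SP} has size
$\Omega(nm\sqrt k+n^{3/2}m^{1/2}k)$. The constants depend only on~$r$.
\end{theorem}

Identify a pair $(X,Y)$ with the $0$-$1$ vector marking the variables $C_e$,
$e\in X$, and $\oc_e$, $e\in Y$. Call a family $F$ of feasible pairs
\emph{rigid} if, for $S,S'\in F$ and any feasible pairs $S'',S'''$,
\[
S''+S'''=S+S'\quad\text{implies}\quad S''\in\{S,S'\}.
\]
The next lemma is a version of the arguments of Schnorr~\cite{S76} and of
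Gashkov and Sergeev~\cite{GS12}, carried over to $(\min,+)$ circuits as
in~\cite{JS82,J15}.

\begin{lemma}
\label{lrigid}
If $F$ is rigid and $|F|\ge4$, then every pure dynamic program has size at
least $|F|/4$.
\end{lemma}
\begin{proof}
A \emph{parse tree} is obtained by unfolding a circuit from its output, keeping
both children of each $+$ gate and one child of each $\min$ gate. Its
\emph{term} is the vector counting the variables at its leaves. The output is
the least cost of a term. In a safe circuit, every term is componentwise at
least some feasible pair. To see this, set the variables of the term to $0$ and
all others to~$1$.

For $S\in F$, give cost $1$ to the variables of $S$ and cost $2n$ to the
others. No feasible pair contains another, so $\OPT=|S|<2n$. If a safe circuit
is correct on this input, then it has a term of cost $|S|$. This term uses only
variables of $S$ and contains a feasible pair, so it equals~$S$. By averaging,
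some circuit of the program has all members of a family $F'\subseteq F$ among
its terms, where $|F'|\ge|F|/2\ge2$. Fix one parse tree for each $S\in F'$.

An occurrence of a gate in the tree of $S$ splits $S=\varphi+\psi$, where
$\varphi$ is the term of the subtree. Let $S'=\varphi'+\psi'$ come from another
occurrence of the same gate. Exchanging the subtrees shows that
$\varphi+\psi'$ and $\varphi'+\psi$ are terms. They contain feasible pairs
$S''$ and $S'''$. In each stage, $S+S'-S''-S'''$ is a nonnegative circulation
in an acyclic graph, so it is zero. Hence $S''=\varphi+\psi'$, and rigidity
gives
\begin{equation}
\varphi=\varphi'\quad\text{or}\quad\psi=\psi'.
\label{eswap}
\end{equation}

Call a gate or input \emph{low} if all its occurrences have the
same~$\varphi$. If a gate is not low, then all its occurrences have the
same~$\psi$. Indeed, two occurrences with different $\varphi$ share $\psi$
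by~(\ref{eswap}), and any third one differs in $\varphi$ from one of them.

Inputs are low and the output is not. So the tree of each $S\in F'$ contains a
gate that is not low, but whose children in the tree are low. This is a $\min$
gate, because a sum of low gates is low. The gate determines $\psi$, and its
chosen child determines~$\varphi$. Together they determine~$S$. Thus the
circuit has at least $|F'|/2$ gates.
\end{proof}

We now construct a large rigid family. Layered networks that change one letter
of a word at a time were used at the same densities by Lincoln, Vassilevska
Williams and Williams~\cite{LVW18}. Encoding an index by a number of arcs is
familiar from hop-bounded paths~\cite{KP23}. Here the two stages change the
letters in opposite orders, and the second stage stores one letter fewer. The
nodes saved in this way are spent on routes of different lengths.

\begin{proof}[Proof of Theorem~\ref{tlow}]
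Put $N=d^r$ and $\kappa=k-3r-6$, so that $1\le\kappa\le N$ and
$\kappa=\Theta(k)$. Identify the words in $\{0,\dots,d-1\}^r$ with the integers
$0,\dots,N-1$. Let $h$ and $Z$ be positive integers with $hZ\le d$, to be
chosen below.

\emph{The graph.} There are four rows of node-disjoint \emph{junction arcs}.
Each row has one arc for each word. All other arcs are called $X$-arcs or
$Y$-arcs. In each of the three gaps between rows, the heads of one row are
joined to the tails of the next by two networks.
\begin{itemize}
\item The \emph{$X$-network} has layers $i=0,\dots,r$, each with one node per
word. Layer $0$ consists of the heads and layer $r$ of the tails. An arc into
layer $i$ sets the $i$th letter to any value. The unique route from $u$ to $v$
visits $(v_1,\dots,v_i,u_{i+1},\dots,u_r)$ in layer~$i$.
\item The \emph{$Y$-network} has new layers $j=r,r-1,\dots,1$, each with one
node per word of length $r-1$. An \emph{entry arc} joins the head $u$ to
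$(u_1,\dots,u_{r-1})$ in layer~$r$. An arc from layer $j+1$ to layer $j$ sets
the $j$th letter to any value. An \emph{exit arc} joins $(v_2,\dots,v_r)$ in
layer $1$ to the tail~$v$. The unique route from $u$ to $v$ visits
$(u_1,\dots,u_{j-1},v_{j+1},\dots,v_r)$ in layer~$j$.
\end{itemize}
In the middle gap we use $Z$ copies of the $Y$-network, numbered
$z=0,\dots,Z-1$, and modify each of them. Every node $w$ of layer $r$ gets a
private path $w^{h-1}\to\dots\to w^0=w$. Each entry arc $(u,w)$ is replaced by
the arcs $(u,w^a)$, $0\le a<h$. Likewise, every node $w$ of layer $1$ gets a
private path $w=w_0\to\dots\to w_{h-1}$. Each exit arc $(w,v)$ is replaced by
the arcs $(w_b,v)$, $0\le b<h$. A $Y$-route from $u$ to $v$ in this gap is
specified by $(z,a,b)$ and has $r+1+a+b$ arcs.

Finally, add $X$-arcs from $s$ to all tails of row~1, and from all heads of
row~4 to~$t$. Add two paths of $Y$-arcs, $s\to s_0\to\dots\to s_{\kappa-1}$ and
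$t_0\to\dots\to t_{\kappa-1}\to t$. For $0\le i<\kappa$, add $Y$-arcs from
$s_i$ to the tail $i$ of row~1, and from the head $i$ of row~4 to~$t_i$.

The graph is acyclic. The middle $Y$-networks have $O(Z(r+h)N/d)$ nodes and
$O(Z(r+h)N)$ arcs. Since $hZ\le d$, we get $n=\Theta(rN)$ and $m=\Theta(rNd)$.

\emph{The family.} Consider a pair $(X,Y)$ in which $X$ uses no $Y$-arc, $Y$
uses no $X$-arc, and both use the same four junction arcs $\alpha,u,v,\beta$.
Such a pair is determined by $u$, $v$ and its \emph{schedule}
$\theta=(\alpha,z,a,b,\beta)$. Counting arcs gives
\begin{equation}
|Y\setminus X|=(\alpha+2)+3(r+1)+a+b+(\kappa+1-\beta)=k+\alpha+a+b-\beta .
\label{ecount}
\end{equation}
We choose a set $\Sigma$ of schedules with $\alpha+a+b=\beta<\kappa$.
\begin{itemize}
\item \emph{Case 1: $\kappa\le d$.} Let
$h=\max\{1,\lfloor\sqrt\kappa/2\rfloor\}$ and $Z=\lfloor d/h\rfloor$. Take all
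triples $(z,a,b)$, with $\alpha=2h(a+b)$ and $\beta=(2h+1)(a+b)$. Then
$\beta\le(2h+1)(2h-2)<\kappa$ and $|\Sigma|=Zh^2=\Omega(d\sqrt\kappa)$.
\item \emph{Case 2: $\kappa>d$.} Let $h=Z=\lfloor\sqrt d\rfloor$. Take all $z$
and all $0\le\alpha\le\kappa-h$, with $a=z$, $b=0$ and $\beta=\alpha+z$. Then
$|\Sigma|=h(\kappa-h+1)=\Omega(\kappa\sqrt d)$.
\end{itemize}
In both cases $|\Sigma|=\Omega(d\sqrt\kappa+\kappa\sqrt d)$. Let $F$ consist of
the pairs $(u,v,\theta)$ with arbitrary words $u,v$ and $\theta\in\Sigma$. They
are feasible by~(\ref{ecount}). Moreover $|F|\ge4$ and
\[
|F|=N^2|\Sigma|=\Omega(nm\sqrt k+n^{3/2}m^{1/2}k).
\]
By Lemma~\ref{lrigid}, it remains to prove that $F$ is rigid. Let
$S''+S'''=S+S'$, where $S=(u,v,\theta)$ and $S'=(u',v',\theta')$ lie in $F$,
and $S''=(X'',Y'')$ and $S'''=(X''',Y''')$ are feasible.

\emph{The two paths of $S''$ use the same junctions.} The paths $X''$ and $Y''$
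can share only junction arcs, so they share at most four arcs. Hence
$|Y''|\le k+4$, and likewise $|Y'''|\le k+4$. These two numbers sum to $2k+8$,
so both equal $k+4$. By feasibility, $X''$ and $Y''$ share four arcs. Thus $S''$
has the form $(u'',v'',\theta'')$, and (\ref{ecount}) gives
$\alpha''+a''+b''=\beta''$.

\emph{In each gap, $S''$ has the two end words of $S$ or those of $S'$.} We
write the argument for the middle gap. It is the same for the other two.
Clearly $u''\in\{u,u'\}$ and $v''\in\{v,v'\}$. If the claim fails, then
$u\ne u'$, $v\ne v'$, and by symmetry $(u'',v'')=(u,v')$. Each of the two routes
of $S''$ then has to pass from the route of $S$ to the route of~$S'$. So the
$X$-routes of $S$ and $S'$ share a node, say in layer~$i$. Their $Y$-routes also
share a node. We may take it in some layer~$j$, because two routes that meet on
a private path both visit the node to which it is attached. Therefore
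\[
v_p=v'_p\ \text{ for $p\le i$ and for $p>j$},\qquad
u_p=u'_p\ \text{ for $p>i$ and for $p<j$}.
\]
If $i\ge j$, then $v=v'$. If $i<j$, then $u=u'$. Both are contradictions.

In the middle gap, an entry arc determines $(u,z,a)$ and an exit arc determines
$(z,b,v)$. Hence each of the five items
\begin{equation}
(\alpha,u),\qquad(u,z,a),\qquad(u,v),\qquad(z,b,v),\qquad(v,\beta)
\label{eitems}
\end{equation}
has in $S''$ its value from $S$ or its value from $S'$.

\emph{The schedule $\theta''$ lies in $\Sigma$.} In Case~1 we have
$\alpha''=2hx$ and $\beta''=(2h+1)x'$ for some integers $0\le x,x'<2h$. So
$2hx+(a''+b'')=2hx'+x'$. Since $a''+b''<2h$, this forces $x=x'=a''+b''$. In
Case~2 we have $a''=z''$, $b''=0$ and $\alpha''\le\kappa-h$, and then
$\beta''=\alpha''+z''$.

\emph{The schedule $\theta''$ is $\theta$ or $\theta'$.} Call $\alpha$ and
$\beta$ the \emph{outer} parts of a schedule, and $(z,a)$ and $(z,b)$ its
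\emph{inner} parts. In both cases, the definition of $\Sigma$ shows that
\begin{equation}
\text{any outer part together with any inner part determines a member of
$\Sigma$.}
\label{edet}
\end{equation}
Suppose that $\theta''\notin\{\theta,\theta'\}$ and, by symmetry, that
$\alpha''=\alpha$. By~(\ref{edet}), both inner parts of $\theta''$ come
from~$\theta'$. By~(\ref{edet}) again, $\beta''=\beta$. In Case~1 the two inner
parts determine the schedule, so $\theta''=\theta'$. In Case~2 the two outer
parts determine it, so $\theta''=\theta$. Both are contradictions.

\emph{Conclusion.} Suppose that $S''\notin\{S,S'\}$. By symmetry,
$(u'',v'')=(u,v)\ne(u',v')$ and $\theta''=\theta'\ne\theta$. If $u\ne u'$, then
the first two items of~(\ref{eitems}) come from~$S$. If $v\ne v'$, then the last
two do. Either way (\ref{edet}) gives $\theta''=\theta$, a contradiction. Hence
$F$ is rigid.
\end{proof}

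The construction also covers very sparse graphs. Take $d=2$, let $r$ grow, and
let $6r+12\le k\le 2^r$. Then $m=\Theta(n)$, $N=\Theta(n/\log n)$ and
$\kappa\ge k/2$. The lower bound becomes $\Omega(n^2k/\log^2n)$, while
Theorem~\ref{tmain} gives $O(n^2k\log^2n)$. We do not know whether $B(n,m,k)$ is
tight for pure dynamic programs when $m=\Theta(n^{1+\mu})$, $0<\mu<1$, and
$1/\mu$ is not an integer.

\end{document}
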